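# The Functional Lifetime of Linear Sensor Networks: An Exact Solution for Path-Loss Costs below a Sharp Reception Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— The functional lifetime of a sensor network counts how often all its data can be collected before the first battery is empty. For equally spaced sensors on a line, Giridhar and Kumar bounded this quantity and showed that their bound is attained for certain energy and data profiles. This paper determines it exactly for all profiles and for unequal spacing, with hops of every length allowed in both directions. We assume that data is divisible, that the transmission cost is increasing and convex with a log-concave derivative, and that the reception cost lies below an explicit threshold set by the smallest spacing. These assumptions are weaker than those of Giridhar and Kumar, and the threshold cannot be raised.**

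**Under these assumptions, the lifetime is the least of an explicit family of bounds indexed by oriented triangulations, none of which can be omitted. For $n$ sensors, a target lifetime can be tested in $O(n^2)$ arithmetic operations, and an optimal flow found in $O(n^3\log n)$. For ring networks in the plane with any radial profile, the lifetime is determined up to a factor that tends to one as the rings become dense.**

## I. Introduction

Take battery-powered sensors placed along a line, each holding data that must reach a collector. Any sensor may relay for any other. Sending a bit costs an energy that grows with the length of the hop, and receiving one costs a fixed amount. The *functional lifetime* is the largest factor by which all the data can be multiplied while still being deliverable with the energy available. Finding it is a linear program of the kind studied by Chang and Tassiulas [2].

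Giridhar and Kumar [1] sought an analytical solution. For equal spacing and path-loss costs, they derived an upper bound on lifetime from one dual solution. They also examined the flow in which every sensor uses only its inner neighbor and the collector, and all batteries empty together. When the equations for this flow have a nonnegative solution, it attains their bound. For other profiles the problem was left open.

The closest related work concerns the same two kinds of hop. Efthymiou, Nikoletseas and Rolim [3] used them to balance energy. Powell, Leone and Rolim [4] optimize over arbitrary profiles, but with all other hops forbidden. Jarry et al. [5], [6] give conditions under which balanced flows are optimal. Lipiński [7] studies the balanced flow for equal energies, free reception and other cost functions, and estimates how far data and positions can be perturbed. Ndam Njoya et al. [8] compute it in a model with compression. To our knowledge, these questions have remained unanswered:

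- What is the lifetime when the balanced flow does not exist and all hops are allowed?
- What does an optimal flow then look like, and how is it found?
- How expensive can reception be before the analysis breaks down?

We assume an increasing convex transmission cost with log-concave derivative, and a reception cost below a threshold $f_R^*$ that depends on the smallest spacing. Under these assumptions our results are as follows.

1) We give an exact formula for the lifetime of a linear network with arbitrary energies and data (Theorem 1). The bound of [1] is one of its terms. Other terms describe flows that carry data *away* from the collector, which can be necessary even when all batteries are equal.
2) Each of the exponentially many terms is needed. The threshold is sharp, since above it even the bound of [1] is false (Theorem 2).
3) Some optimal flow uses at most $2n$ hops, no two of which cross. It can be computed exactly in $O(n^3\log n)$ arithmetic operations (Theorem 3).
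4) The planar bounds of [1] extend to all profiles that are constant on each ring (Theorem 4).

Several ideas are borrowed. Our inequality (8) is the one behind Lemma 4 of [1], proved here in a wider range. We use it to uncross hops, as is done for Monge costs in transportation problems. Lemma 2 imitates the proof that a locally Delaunay triangulation is Delaunay. The algorithm and its analysis use the parametric simplex method [9] and parametric search [10].

Section II sets up the program and its dual. Section III proves the formula, Section IV constructs the flow, and Section V treats the plane. The cost inequalities are proved in the Appendix.

## II. Model, Assumptions and the Dual Program

Nodes $0,1,\dots,n+1$ lie at points $x_0<\dots<x_{n+1}$. Write $|ij|=|x_i-x_j|$, and let $d$ be the smallest gap. Nodes $0$ and $n+1$ are collectors, and a bit may go to either. A network with a single collector at $x_0=0$ is obtained by setting $x_{n+1}=3x_n$, since every hop to $n+1$ is then longer than the hop to $0$. The *regular line* of [1] is the single-collector network with $x_i=id$ for $i\le n$.

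Sensor $i\in\{1,\dots,n\}$ has energy $E_i>0$ and data $b_i\ge0$, and some $b_i$ is positive. A unit of data costs $f(x)$ to send over distance $x$ and $f_R\ge 0$ to receive. With $\lambda_{ij}\ge0$ the amount that sensor $i$ sends to node $j\ne i$, the lifetime is $1/z^*$, where

$$z^*=\min z \tag{1}$$

subject to the following, for every sensor $i$:

$$\sum_j\lambda_{ij}-\sum_j\lambda_{ji}=b_i, \tag{2}$$

$$S_i:=\sum_j f(|ij|)\lambda_{ij}+f_R\sum_j\lambda_{ji}\le zE_i. \tag{3}$$

Put $f_i=f(id)$. Unless stated otherwise, we assume the following.

**(A1)** The function $f$ is continuous on $[0,\infty)$ with $f(0)\ge0$, and $f'$ is positive, nondecreasing and log-concave on $(0,\infty)$.

**(A2)** The reception cost satisfies

$$f_R<f_R^*:=\frac{(f_2-f_1)^2}{f_3-f_2}-f_1. \tag{4}$$

The setting of [1] is

$$f(x)=E_tx^\alpha e^{\gamma x},\qquad E_t>0,\ \alpha\ge2,\ \gamma\ge0, \tag{5}$$

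with $f_R\le E_td^\alpha(1-2^{1-\alpha})$. Lemma 8 shows that it satisfies both assumptions. For $\gamma=0$ and $\alpha=2,3,4$, the limits on $f_R/f_1$ in [1] are $1/2,\ 3/4,\ 7/8$, whereas (4) gives $4/5,\ 30/19,\ 32/13$. For the cost (5) with $f_R=0$, the positions are unrestricted.

Define $c_{ij}=f(|ij|)+f_R$, which is strictly increasing in $|ij|$. Given (2), constraint (3) is equivalent to

$$\sum_j c_{ij}\lambda_{ij}\le e_i:=zE_i+f_Rb_i. \tag{6}$$

By Lemma 7, any nodes $A,B,C,D$ that occur in this order, in either direction, satisfy

$$c_{BD}\ge c_{BC}+c_{CD}, \tag{7}$$

$$(c_{AC}-c_{BC})(c_{BD}-c_{CD})>c_{BC}(c_{AD}-c_{BD}). \tag{8}$$

A *pricing* gives each node a potential $y_i$ and a price $w_i\ge0$. The *slack* of the ordered pair $(i,j)$, with tail $i$ and head $j$, is

$$\sigma(i,j)=c_{ij}w_i-y_i+y_j .$$

The pair is *tight* if its slack is zero, and it is a *link* if also $w_i>0$. The potential drops strictly along a link.

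A pricing of the whole network is *feasible* if it vanishes at the collectors and all slacks are nonnegative. In particular $y_j=\sigma(0,j)\ge0$. By linear programming duality, $z^*$ is the maximum of

$$\rho(y,w)=\frac{\sum_i b_i(y_i-f_Rw_i)}{\sum_iE_iw_i} \tag{9}$$

over nonzero feasible pricings. (The dual of (1) does not itself require $y\ge0$. However, replacing $y$ by its positive part preserves the dual constraints and does not lower $\rho$.) For any flow obeying (2) and any pricing that vanishes at the collectors,

$$\sum_iS_iw_i-\sum_ib_i(y_i-f_Rw_i)=\sum_{i,j}\lambda_{ij}\sigma(i,j). \tag{10}$$

## III. Functional Lifetime of Linear Networks

For distinct nodes $i,k$, in either order, let $I(i,k)$ be the set of nodes strictly between them, and let $[i,k]=I(i,k)\cup\{i,k\}$. Two pairs *cross* if their four endpoints are distinct and alternate along the line. Equivalently, they cross as chords when the nodes are placed in order on a circle.

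A *block on* $(i,k)$ is a set of ordered pairs, called arcs, defined recursively. If $I(i,k)$ is empty, it is the single arc $(i,k)$. Otherwise choose an *apex* $p\in I(i,k)$. Take the arc $(i,k)$, a block on $(p,k)$, and one of the following:

- a block on $(i,p)$, in which case the apex is *forward*;
- a block on $(p,i)$, allowed only if $|pi|<|pk|$, in which case the apex is *backward*.

With directions ignored, a block triangulates the polygon with vertices $[i,k]$, so it has $2|I(i,k)|+1$ arcs. Every node except $k$ is a tail. Given $y_i>y_k$, requiring all arcs to be tight forces $w_i=(y_i-y_k)/c_{ik}$ and

$$\begin{aligned}
\text{forward:}\quad& y_p=y_i-c_{ip}w_i, && w_p=(y_p-y_k)/c_{pk},\\
\text{backward:}\quad& w_p=(y_i-y_k)/(c_{pk}-c_{pi}), && y_p=y_k+c_{pk}w_p .
\end{aligned} \tag{11}$$

Recursion determines the remaining potentials and prices, and all these prices are positive.

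A *certificate* is built on two nonadjacent nodes $j,l$, in either order. The nodes of $I(j,l)$ are called *active*. The certificate is one of the following sets of arcs, with $p$ and $q$ active:

(a) a block on $(p,j)$, where $p$ is adjacent to $l$ and $|pj|<|pl|$;

(b) blocks on $(p,j)$ and $(p,l)$, where $|pj|=|pl|$;

(c) blocks on $(p,j)$, $(p,q)$ and $(q,l)$, where $j,p,q,l$ occur in this order, $|pq|<|pj|<|pl|$, and $|ql|<|qj|$.

Its pricing is zero at inactive nodes, has $w_p=1$, and makes all arcs tight. Thus $y_p=c_{pj}$, in case (c) $y_q=c_{pj}-c_{pq}>0$, and (11) gives the rest. Write $\rho(\mathcal C)$ for the resulting value of (9).

*Theorem 1:* Under (A1) and (A2), for all energies and data,

$$z^*=\max\{\rho(\mathcal C):\mathcal C\text{ is a certificate}\}. \tag{12}$$

On the regular line, call *the fan* the certificate of type (a) with all arcs $(i,0)$ and $(i,i-1)$, $1\le i\le n$. Here (11) gives $y_{i-1}=y_i(f_i-f_1)/(f_i+f_R)$. Hence $y_i-f_Rw_i=f_iw_i$ is proportional to

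$$\prod_{j=i+1}^n(1-f_1/f_j)\Big/\prod_{j=i}^n(1+f_R/f_j),$$

and the ratio of the fan is exactly the bound in Theorem 1 of [1].

*Example.* On the regular line with $n=3$, $d=1$, $f(x)=x^2$ and $f_R=0$, there are seven certificates. The value $z^*$ is the largest of $b_1/E_1$, $b_2/E_2$, $b_3/E_3$ and

$$\frac{3b_2+4b_3}{3E_2+E_3},\quad\frac{5b_1+8b_2+9b_3}{5E_1+3E_2+E_3},\quad\frac{6b_1+8b_2+9b_3}{6E_1+2E_2+E_3},\quad\frac{9b_1+12b_2+9b_3}{9E_1+3E_2+E_3}.$$

The third displayed ratio belongs to the fan, and the fourth has a backward apex. For $E=(1,1,1)$ and $b=(5,2,0)$, the fan gives $46/9$, but $z^*=69/13$. By (10), every optimal flow exhausts sensor 3. That sensor has no data of its own, so data must travel away from the collector.

### A. Upper Bounds on Lifetime

*Lemma 1:* Suppose two ordered pairs cross, with endpoints $A,B,C,D$ in order. Suppose the sides $AB$, $BC$, $CD$, $AD$ have nonnegative slack in both directions. If one of the two pairs is tight, then the other has nonnegative slack, and positive slack if both tails have positive price.

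**Proof.** Up to reflection there are three cases. In each identity below, the potentials cancel.

For $(C,A)$ and $(D,B)$, put $\theta=c_{BC}/c_{AC}\in(0,1)$. Then

$$\begin{aligned}\theta\sigma(C,A)+\sigma(D,B)={}&\sigma(C,B)+\theta\sigma(D,A)+(1-\theta)\sigma(D,C)\\&+w_D\,[c_{BD}-\theta c_{AD}-(1-\theta)c_{CD}].\end{aligned} \tag{13}$$

Positivity of the bracket is equivalent to (8).

For $(A,C)$ and $(D,B)$,

$$\sigma(A,C)+\sigma(D,B)=\sigma(A,B)+\sigma(D,C)+w_A[c_{AC}-c_{AB}]+w_D[c_{BD}-c_{CD}],$$

and both brackets are positive.

For $(C,A)$ and $(B,D)$, reflect so that $|CD|\le|AB|$, and put $\theta=c_{CD}/c_{AC}\in(0,1)$. Then

$$\begin{aligned}\theta\sigma(C,A)+\sigma(B,D)={}&\sigma(C,D)+\theta\sigma(B,A)+(1-\theta)\sigma(B,C)\\&+w_B\,[c_{BD}-\theta c_{AB}-(1-\theta)c_{BC}].\end{aligned}$$

The bracket is positive by (7), since $\theta c_{AB}<c_{CD}$.

Each right side is therefore nonnegative, and it is positive when both tails have positive price. □

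In particular, *if all slacks are nonnegative, no two links cross.*

*Lemma 2:* Let $\mathcal A$ be a noncrossing set of links of a pricing on an interval of nodes. Suppose every pair that crosses no member of $\mathcal A$ has nonnegative slack. Then all slacks on the interval are nonnegative, and no link crosses a member of $\mathcal A$.

**Proof.** Use induction on the number of members of $\mathcal A$ crossed by a pair $(u,v)$. If $(u,v)$ crosses $a\in\mathcal A$, the two are the diagonals of a quadrilateral. A chord that crosses a side of this quadrilateral also crosses a diagonal. Hence a member of $\mathcal A$ that crosses a side also crosses $(u,v)$. Since $a$ crosses no side, each side crosses fewer members than $(u,v)$ does. The sides thus have nonnegative slack, and Lemma 1 applies. □

*Lemma 3:* The pricing of a certificate is feasible, and its links are exactly its arcs. Likewise, the pricing of a block on $(i,k)$ with $y_i=1$ and $y_k=w_k=0$ has nonnegative slacks on $[i,k]$, and its links are exactly its arcs.

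**Proof.** In a block, a pair that crosses no arc is an arc or a reversed arc. A reversed arc has positive slack, so Lemma 2 gives the second claim.

In a certificate, a pair with inactive tail has slack equal to the potential of its head, which is nonnegative. Such a pair is not a link. The only other pairs in $[j,l]$ that cross no arc are the arcs, the reversed arcs, $(p,l)$ in cases (a) and (c), and $(q,j)$ in case (c). The last two have slacks $c_{pl}-c_{pj}>0$ and $(c_{qj}-c_{ql})w_q>0$. Lemma 2 now covers all pairs in $[j,l]$. Finally, a pair from an active node to a node beyond $j$ or $l$ has larger slack than the pair ending at $j$ or $l$, respectively. □

Thus $z^*\ge\rho(\mathcal C)$ for every certificate.

### B. Attaining the Best Bound

*Lemma 4:* Suppose all slacks on $[i,k]$ are nonnegative, and consider the links with both ends in $[i,k]$. Suppose that they include $(i,k)$, that they number at least $2|I(i,k)|+1$, and that every node of $I(i,k)$ is the tail of one. Then they form a block on $(i,k)$.

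**Proof.** Links do not cross, and no pair is a link in both directions. By their number, they triangulate the polygon $[i,k]$. If $I(i,k)$ is nonempty, let $p$ be the third vertex of the triangle on $\{i,k\}$.

Following links from $p$ lowers the potential and must lead to $i$ or $k$. Hence $y_p>y_k$, and the link between $p$ and $k$ is $(p,k)$. If the link between $p$ and $i$ is $(p,i)$, then

$$c_{pi}w_p=y_p-y_i<y_p-y_k=c_{pk}w_p,$$

so $|pi|<|pk|$. Both shorter sides of the triangle satisfy the hypotheses of the lemma, because no link crosses them. Induction finishes the proof. □

**Proof of Theorem 1.** The feasible pricings with $\sum_iE_iw_i=1$ form a polytope. Choose a vertex $(y,w)$ with $\rho(y,w)=z^*>0$, so that $y\ne0$. We show that it is a multiple of the pricing of a certificate.

Call $i$ active if $w_i>0$. An inactive node has $y_i=0$, since $0\le y_i\le c_{i0}w_i$ for every sensor. Every tight inequality therefore comes from a link or involves only inactive nodes. As $(y,w)$ is a vertex, the following holds.

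(∗) *Every real vector $(y',w')$ that vanishes at inactive nodes and has zero slack on all links of $(y,w)$ is a multiple of $(y,w)$.*

Every active node $i$ is the tail of a link. Otherwise the unit vector in the coordinate $w_i$ would contradict (∗).

No link $(i,k)$ passes over an inactive node $u$, for then $\sigma(i,u)<\sigma(i,k)=0$. So the restriction of $(y,w)$ to one maximal run of active nodes satisfies the hypothesis of (∗). It follows that there is only one run, say $I(j,l)$, with $m$ nodes. All links lie in $[j,l]$. There are $2m$ coordinates at active nodes, so (∗) requires at least $2m-1$ links.

Let $(i,k)$ be a link. At least $2|I(i,k)|$ links meet $I(i,k)$, since otherwise some nonzero vector supported on $I(i,k)$ would contradict (∗). These links cannot cross $(i,k)$, so they lie in $[i,k]$. By Lemma 4, the links in $[i,k]$ form a block.

Now take the links whose intervals are maximal under inclusion. Suppose there are $t\ge1$ of them, together covering $s$ of the $m+1$ gaps of $[j,l]$. No gap is covered twice, so their blocks contain $2s-t$ links in all. Hence $2s-t\ge2m-1$. Either $s=m$ and $t=1$, or $s=m+1$ and $t\le3$. Neither $j$ nor $l$ is a tail, which leaves three cases, up to exchanging $j$ and $l$.

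- $s=m$, $t=1$. The maximal link is $(p,j)$, with $p$ adjacent to $l$. Since $(p,l)$ is not a link, $|pj|<|pl|$. This is type (a).
- $s=m+1$, $t=2$. The maximal links are $(p,j)$ and $(p,l)$, so $c_{pj}=c_{pl}$. This is type (b).
- $s=m+1$, $t=3$. The maximal links are $(p,j)$, $(p,q)$ and $(q,l)$. From $y_q>0$ we get $|pq|<|pj|$. Since $(p,l)$ and $(q,j)$ are not links, $|pj|<|pl|$ and $|ql|<|qj|$. This is type (c).

The links thus form a certificate $\mathcal C$, and $\rho(\mathcal C)=z^*$ by (∗). Together with Lemma 3, this proves (12). □

### C. Sharpness

*Theorem 2:* Assume (A1).

(i) Under (A2), every certificate is the unique maximizer in (12) for some energies and data.

(ii) Formula (12) remains true if $f_R=f_R^*>0$.

(iii) If $f_R>f_R^*$, then on every regular line with spacing $d$ and $n\ge3$, the ratio of the fan exceeds $z^*$ for some energies and data.

**Proof.** (i) Given $\mathcal C$, let $b_i=1$ at active sensors and $b_i=0$ elsewhere. Let each active sensor divide its load equally among its outgoing arcs, which is well defined because the arcs are acyclic. Let inactive sensors send their load to node $0$. Set $E_i=S_i$ at active sensors and $E_i=S_i+1$ at the others.

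By (10), a nonzero feasible pricing has $\rho\le1$, and $\rho(\mathcal C)=1$. Equality forces the pricing to vanish at inactive nodes and to be tight on all arcs of $\mathcal C$. It is then a multiple of the pricing of $\mathcal C$. By Lemma 3, no other certificate has such a pricing.

(ii) Every bit a sensor receives is sent on at cost at least $f_1$. Raising $f_R$ by $\varepsilon$ therefore multiplies $z^*$ by a factor between $1$ and $1+\varepsilon/f_1$. The set of certificates does not depend on $f_R$, and each ratio is continuous in $f_R$. Let $f_R\uparrow f_R^*$.

(iii) Apply (13) to the fan with $(A,B,C,D)=(0,1,2,3)$. The pairs $(2,0)$, $(2,1)$, $(3,0)$ and $(3,2)$ are tight. The bracket is negative exactly when $f_R>f_R^*$, so $\sigma(3,1)<0$. Let all $b_i=1$, let sensor 3 send to sensor 1, and let every other sensor send its load to node $0$. With $E_i=S_i$ we have $z^*\le1$, while (10) shows that the fan has $\rho>1$. □

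With one collector, every triangulation of $[0,n]$ gives a certificate of type (a) in which all apexes are forward. So (12) has at least $\frac1n\binom{2n-2}{n-1}$ indispensable terms.

## IV. Computing the Optimal Flow

*Theorem 3:* Assume (A1) and (A2), and let the numbers $c_{ij},E_i,b_i,f_R$ be given. For any $z>0$, one can decide whether $z\ge z^*$ with $O(n^2)$ arithmetic operations and comparisons. If $z\ge z^*$, one obtains within the same bound a flow satisfying (2) and (3), supported on at most $2n$ noncrossing pairs. The value $z^*$, and hence an optimal flow of this form, can be found with $O(n^3\log n)$ operations.

### A. The Flow of a Block

Fix $z$, and with it the budgets $e_p$ in (6). For each ordered pair $(i,k)$, define an auxiliary program $P(i,k)$. Its variables are nonnegative flows on the pairs in $[i,k]$, excluding $(i,k)$ and the pairs with tail $k$. Constraints (2) and (6) are imposed only at the nodes of $I=I(i,k)$. Let $N$ be the net outflow of $i$, and let $U=\sum_vc_{iv}\lambda_{iv}$. The program maximizes $N-U/c_{ik}$.

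Its dual minimizes

$$\Phi=\sum_{p\in I}(e_pw_p-b_py_p)$$

over the polyhedron $Q(i,k)$ of pricings on $[i,k]$ with nonnegative slacks, $y_i=1$, $w_i=1/c_{ik}$ and $y_k=w_k=0$. Here $\sigma(i,p)\ge0$ forces $y_p>0$, and then $\sigma(p,k)\ge0$ forces $w_p>0$. So the conditions $w_p\ge0$ and $\sigma(k,p)\ge0$ are automatic and never tight, and $Q(i,k)$ contains no line.

A vertex has at least $2|I|$ links besides $(i,k)$. Each $p\in I$ is the tail of one, since otherwise $w_p$ could vary. By Lemmas 3 and 4, *the vertices of $Q(i,k)$ are exactly the pricings of the blocks on $(i,k)$*. Each has exactly $2|I|$ tight constraints, so adjacent vertices share all arcs but one.

The *flow of a block* is the real solution of (2), and of (6) with equality, at all nodes of $I$, supported on the arcs other than $(i,k)$. It exists and is unique, by the following induction. Let $p$ be the apex. The equations at the other nodes of $I$ determine the flows of the two sub-blocks. Let $(N',U')$ belong to the sub-block on $(p,k)$ and $(N'',U'')$ to the other sub-block, and put $B=\sum_{u\in I(i,p)}b_u$.

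For a forward apex, the two equations at $p$ give

$$\begin{aligned}
&\lambda_{pk}=(e_p-U')/c_{pk}, &&\lambda_{ip}=\lambda_{pk}+N'-N''-B-b_p,\\
&N=N''+\lambda_{ip}, &&U=U''+c_{ip}\lambda_{ip}.
\end{aligned} \tag{14}$$

For a backward apex they give a system that is nonsingular because $c_{pi}<c_{pk}$:

$$\begin{aligned}
&\lambda_{pk}+\lambda_{pi}=b_p-N'-N'', && c_{pk}\lambda_{pk}+c_{pi}\lambda_{pi}=e_p-U'-U'',\\
&N=-(\lambda_{pi}+N''+B), && U=0.
\end{aligned} \tag{15}$$

Call a block *good* if its flow is nonnegative.

*Lemma 5:* A block on $(i,k)$ is good if and only if it minimizes $\Phi$ over $Q(i,k)$. A good block exists if and only if $P(i,k)$ is feasible. A good block stays good when its two sub-blocks are replaced by any good blocks on the same pairs.

**Proof.** The flow and the pricing of a good block satisfy complementary slackness, so both are optimal. Conversely, if a block minimizes $\Phi$, then $P(i,k)$ has an optimal solution. By complementary slackness, this solution is supported on the arcs and meets every budget with equality. It is therefore the flow of the block, which is thus good.

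The flow of a good block is feasible for $P(i,k)$. If $P(i,k)$ is feasible, then $\Phi$ is bounded below, and it is minimized at a vertex.

Finally, the sub-blocks of a good block are good. With the apex and its type fixed, (11) shows that $\Phi$ is a constant plus a positive combination of the values of $\Phi$ for the two sub-blocks. The replacement leaves these values unchanged. □

### B. Locating the Apex

Call $p$ a *feeder* of a block on $(i,k)$ if $(p,k)$ is one of its arcs.

*Lemma 6:* Let $h\in I(i,k)$ be adjacent to $i$, and let $\mathcal B$ be a good block on $(h,k)$. If $P(i,k)$ is feasible, then some good block on $(i,k)$ has a feeder of $\mathcal B$ as its apex.

**Proof.** Replace $e_h$ by $e_h+t$, so that the objective becomes $\Phi+tw_h$. Let $\mathcal B_0$ be the block on $(i,k)$ with forward apex $h$ and sub-block $\mathcal B$. By (14), it is good, hence optimal, for large $t$.

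Now lower $t$ to zero. Suppose the current vertex ceases to be optimal below some $t_0>0$. Then along some edge from it, $\Phi+t_0w_h$ is constant and $w_h$ increases. This edge is bounded, because $\Phi$ decreases along it and is bounded below. Move to its other end. Repeating gives a finite path of adjacent vertices from $\mathcal B_0$ to a minimizer of $\Phi$, with $w_h$ strictly increasing at each step.

We claim that no step creates a feeder. Suppose a step introduces an arc $(p,k)$. Since $k$ is never a tail, this is not the reversal of an old arc. It therefore exchanges the diagonals of a quadrilateral $k,q,p,q'$, listed in order along the line. All other arcs are unchanged. There are three cases.

- $q'\ne i$. Only the sub-block on $(q',k)$ changes. Since $h\notin I(q',k)$, the price $w_h$ is unchanged.
- $q'=i$, and $(i,p)$ is an arc. Then $y_p=1-c_{ip}/c_{ik}$ is unchanged, and so are the prices on $I(i,p)$. Also $w_p\ge y_p/c_{pk}$ before the step, with equality after it, so $w_p$ does not increase.
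- $q'=i$, and $(p,i)$ is an arc. Then $\sigma(p,k)=(c_{pk}-c_{pi})w_p-1$ is nonnegative before the step and zero after it, so $w_p$ does not increase. The prices on $I(i,p)$ are fixed positive multiples of $w_p$.

In the last two cases $h\in I(i,p)\cup\{p\}$. So $w_h$ does not increase in any case, a contradiction.

The apex of the final block is a feeder other than $i$. By the claim it is a feeder of $\mathcal B_0$, and hence of $\mathcal B$. □

**Proof of Theorem 3.** *The test.* Process all ordered pairs $(i,k)$ in rounds of increasing $|i-k|$. For each, store one good block, represented by its apex, the type of the apex, the two new flow values, and $(N,U)$. For each $k$ and each side of $k$, keep a stack of the feeders of the latest stored block, with the farthest on top. For adjacent $i,k$, store the single arc with $N=U=0$, and start the stack with $i$.

To process a longer pair $(i,k)$, take the top node $p$ of its stack. Using the stored sub-blocks, evaluate (14), and also (15) if $c_{pi}<c_{pk}$. If either gives two nonnegative flow values, store that block and push $i$. Otherwise pop $p$ and repeat. If a stack empties, reject. If all pairs are processed, accept.

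The feeders of the new block are $i$ and the feeders of the stored block on $(p,k)$. The latter are the stack entries from $p$ down, so the stack stays correct. Each trial takes constant time, using prefix sums of $b$, and ends in a push or a pop. Each node is pushed at most once on each stack. The total work is $O(n^2)$.

*Correctness.* Suppose $z\ge z^*$. Decompose a flow satisfying (2) and (6) into paths to the collectors, discarding cycles. Keep the paths that start in $I(i,k)$. End each at its first hop out of $I(i,k)$, shortening that hop to land on $i$ or $k$. This shows that every $P(i,k)$ is feasible. By Lemmas 5 and 6, the test accepts.

Conversely, suppose the test accepts, and take the flow of the stored block on $(n+1,0)$. It is acyclic and uses at most $2n$ noncrossing arcs. Delete the flow leaving node $n+1$. Then visit the sensors in order of decreasing potential, scaling down the outgoing flow of each to restore (2). No flow value increases, so (6) still holds. This is the required flow, and $z\ge z^*$. In a single-collector network nothing is sent to $n+1$, because an arc out of $n+1$ never admits a backward apex.

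*Finding $z^*$.* Maintain bounds $z^-<z^*\le z^+$, initially $0$ and $\infty$, such that the completed rounds make the same decisions for all $z\in(z^-,z^+)$. On this interval the stored quantities are affine in $z$. So are the $O(n^2)$ flow values that the next round could examine. Sort their zeros in the interval, and locate $z^*$ among them by binary search with the test. This fixes the decisions of the round at a cost of $O(n^2\log n)$.

After at most $n+1$ rounds, the test behaves identically throughout $(z^-,z^+)$. This interval contains values below $z^*$, so the test rejects on all of it. Hence $z^*=z^+$. □

## V. Functional Lifetime of Planar Ring Networks

The planar network of [1] has a central collector and $n$ rings. Ring $i$ has radius $iR$ and carries $Mi$ equally spaced sensors. Let $z_P$ be the value of (1) for this network, with Euclidean distances.

Following [1], collapse each ring to one sensor holding the ring's total energy and data. Let $z_L$ be the value for the resulting regular line, which Theorem 1 gives exactly. The lower bound on planar lifetime in [1] needed two monotonicity conditions on the profile. Both can now be dropped.

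*Theorem 4:* Assume (A1) and (A2) with $d=R$, and let energy and data be constant on each ring. Then

$$z_L\le z_P\le Kz_L,\qquad K=\max_{1\le s\le n}\frac{f((s+\eta)R)}{f(sR)},\qquad \eta=\frac{9\pi^2}{4M^2}.$$

For the cost (5), $K=(1+\eta)^\alpha e^{\gamma\eta R}=1+O(M^{-2})$, uniformly in $n$ and in the profile.

**Proof.** Summing a planar flow over rings, and ignoring hops within a ring, gives a flow on the line in which no hop is longer. Hence $z_L\le z_P$.

For the other inequality, let $\lambda$ be optimal on the line. Assign to each sensor of ring $i$ the directions within angle $\pi/(Mi)$ of its own. If sensors in rings $i$ and $j$ share directions of total angle $\phi$, let the first send $\lambda_{ij}\phi/(2\pi)$ to the second. Divide $\lambda_{i0}$ equally within ring $i$. Every sensor then sends and receives an equal share of each flow of its ring.

Communicating sensors in rings $i\neq j$ are separated by an angle $\theta\le\pi(i+j)/(Mij)$. Put $s=|i-j|\ge1$, so that $ij\ge s+1$. Their squared distance, divided by $R^2$, is

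$$s^2+2ij(1-\cos\theta)\le s^2+\frac{\pi^2}{M^2}\Big(4+\frac{s^2}{s+1}\Big)\le s^2+2\eta s\le(s+\eta)^2 .$$

Each transmission cost therefore grows by a factor of at most $K$, and reception costs are unchanged. □

## VI. Conclusions and Future Work

Under (A1) and (A2), tight hops on a line cannot cross. This fact identifies the relevant vertices of the dual program with oriented triangulations, and it leads to both the exact lifetime and an optimal flow. The balanced scheme of [1] corresponds to one of these triangulations.

We have not solved the problem for $f_R>f_R^*$, where crossing hops can save energy and formula (12) fails. We also do not know whether a target lifetime can be tested in nearly linear time, or whether planar networks without radial symmetry admit a comparable description.

## Appendix

*Lemma 7:* Assumptions (A1) and (A2) imply (7) and (8).

**Proof.** Let $a=|AB|$, $b=|BC|$ and $c=|CD|$, all at least $d$. By convexity,

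$$f(b+c)-f(b)-f(c)\ge f_2-2f_1\ge f_R^*>f_R,$$

where the middle step uses $f_3-f_2\ge f_2-f_1$. This gives (7).

Inequality (8) says that $f_R<H(a,b,c)$, where

$$H(a,b,c)=\frac{(f(a+b)-f(b))\,(f(b+c)-f(c))}{f(a+b+c)-f(b+c)}-f(b).$$

Since $H(d,d,d)=f_R^*$, it suffices to show that $H$ is nondecreasing in each argument.

By log-concavity, $r(t)=f'(t)/f'(t+c)$ is nondecreasing in $t$. The quotient

$$\mu=\frac{f(a+b)-f(b)}{f(a+b+c)-f(b+c)}$$

is the mean of $r$ over $[b,a+b]$ with weight $f'(t+c)$. Hence $\mu\ge r(b)$, and $\mu$ is nondecreasing in $a$ and in $b$. Now

$$H=\int_0^b(\mu-r(t))\,f'(t+c)\,dt-f(0).$$

The integrand is nonnegative and nondecreasing in $a$ and $b$, so $H$ is nondecreasing in both.

For the third argument, put $\psi(t)=f'(t+c)/f'(b+c)$. By log-concavity, $\psi(t)$ is nondecreasing in $c$ for $t\le b$ and nonincreasing in $c$ for $t\ge b$. Therefore

$$\frac{f(b+c)-f(c)}{f(a+b+c)-f(b+c)}=\frac{\int_0^b\psi(t)\,dt}{\int_b^{a+b}\psi(t)\,dt}$$

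is nondecreasing in $c$, and so is $H$. □

*Lemma 8:* The cost (5) satisfies (A1), and

$$f_R^*\ge\big(3-4(3/4)^\alpha\big)f_1>E_td^\alpha(1-2^{1-\alpha}).$$

**Proof.** The derivative $E_t(\alpha+\gamma x)x^{\alpha-1}e^{\gamma x}$ is a product of positive, nondecreasing, log-concave functions, which gives (A1).

Put $u=f_1/f_2$ and $\theta=f_1f_3/f_2^2=(3/4)^\alpha$, so that $u<\theta<1$. Then

$$\frac{f_R^*}{f_1}+1=\frac{\big((1-\theta)+(\theta-u)\big)^2}{\theta-u}\ge4(1-\theta).$$

The difference $3-4(3/4)^\alpha-(1-2^{1-\alpha})$ equals $1/4$ at $\alpha=2$ and increases for $\alpha\ge2$. Since $f_1\ge E_td^\alpha$, the last inequality follows. □
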